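# A SHORT PROOF OF THE ERROR BOUND FOR BREGMAN SCORE MATCHING WITH MIXED RELU–REQU NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Anonymous (2026) bounded the mean-squared error of Bregman score matching over mixed ReLU–ReQU networks by a sampling term, an approximation term, and a tail probability. We give a short proof of that theorem which assumes no result about neural networks. The comparison network reads its Taylor coefficients directly from orbits of a triangle wave, so no digits are extracted. The sampling term comes from counting rounded outputs and Jacobians at a single scale, so pseudo-dimension, packing bounds, and chaining are not needed. The resulting statement is slightly stronger than the original: the logarithm of the width disappears from both the capacity condition and the approximation term.

## 1 INTRODUCTION

Score matching learns the gradient of a log-density from samples by integrating the unknown density out of the loss (Hyvärinen, 2005). The same device works for Bregman divergences (Gutmann & Hirayama, 2011). The loss then contains the Jacobian of the candidate, so a finite-sample analysis has to control derivatives as well as values.

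Theorem 1 of Anonymous (2026) gives such an analysis for ReLU networks followed by a short ReQU block. Its proof, the only one we know, has two long parts. The stochastic part passes from polynomial sign patterns to pseudo-dimension, then to covering numbers at every scale, and then to chaining. The approximation part assembles local networks imported from Yang et al. (2025), which rest in turn on the step-function and bit-extraction networks of Lu et al. (2021).

Recent work has improved these components. Nagler (2026) simplifies the standard modules and obtains the optimal uniform approximation rate for ReLU networks with bounded weights. Yang & Yang (2026) give width–depth bounds for memorization. Both pursue sharper capacity bounds than are needed here, and both combine an efficient piecewise-linear interpolation theorem with digit extraction. Their main theorems concern function values and do not supply a Jacobian envelope.

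Our proof makes three changes.

1. **Coefficients are read from an orbit.** Any finite list in $[0,1]$ is close to an orbit of a steep triangle wave. A network can therefore store one starting point and iterate. Together with a one-line selection identity, this replaces both interpolation and digit extraction.
2. **The comparison network is exactly a spline.** The same triangle wave gives closed formulas for the hat functions and grid indices. The ReQU block evaluates one fixed polynomial, and a single Taylor estimate gives the error and both envelopes.
3. **One scale suffices.** Rounding at scale $1/n$ loses a factor involving $\log n$. The inequality $\log x\le x$ shows that the approximation term already covers this loss.

Most of the ingredients have precedents. Storing many values in one weight goes back at least to Bartlett et al. (1998). Composed triangle waves were used by Telgarsky (2016), and for extracting bits by Vardi et al. (2022). Encoding a list in an orbit is classical symbolic dynamics. It was used for data fitting by Piantadosi (2018) and Boué (2019), and Yarotsky & Zhevnerchuk (2020) use a related encoding with periodic activations.

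Taylor polynomials glued by hat functions appear in Yarotsky (2017) and, with derivative estimates, in Gühring et al. (2020). Splitting a grid into separated subgrids follows Yarotsky (2018) and Yang et al. (2025). Layerwise sign counting is due to Bartlett et al. (1998) and was applied to derivatives by Yang et al. (2023). The population identity, the Jacobian convention, and input clipping follow Anonymous (2026). Our contribution is the shorter argument obtained by combining these ideas as above.

Section 2 fixes the setting, Section 3 states the result, and Section 4 describes its scope. The appendices give the complete proof.

## 2 PROBLEM SETUP

### 2.1 Notation

The sample $\mathcal D=(X_1,\dots,X_n)$ and the test point $X$ are independent draws from a density $p$ on $\mathbb R^d$. For a vector field $f$ with weak Jacobian $J_f$, let $\|f\|_\infty$ and $\|J_f\|_{F,\infty}$ be the essential suprema of $\max_i|f_i(x)|$ and $\|J_f(x)\|_F$. Put $\|f\|_{L^2(p)}^2=\mathbb E\|f(X)\|_2^2$. We write $\sigma(z)=\max\{z,0\}$ for ReLU, so that ReQU is $\sigma(z)^2$.

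### 2.2 Score and Bregman loss

The score is $s^*=\nabla\log p$. A generator $\phi$ defines

$$D_\phi(u,v)=\phi(u)-\phi(v)-\langle\nabla\phi(v),u-v\rangle,$$

$$\ell_\phi(f;x)=\langle\nabla\phi(f(x)),f(x)\rangle-\phi(f(x))+\operatorname{Tr}\big(\nabla^2\phi(f(x))J_f(x)\big).$$

The population loss, empirical loss, and excess risk are

$$\mathcal L_\phi(f)=\mathbb E\ell_\phi(f;X),\qquad \widehat{\mathcal L}_\phi(f)=\frac1n\sum_{i=1}^n\ell_\phi(f;X_i),\qquad \mathcal E_\phi(f)=\mathcal L_\phi(f)-\mathcal L_\phi(s^*).$$

### 2.3 Network class and estimator

**Definition 1 (Bounded mixed networks).** A *mixed network* has $L_1$ hidden ReLU layers, then $L_2$ hidden ReQU layers, then an affine output. Its weights are unrestricted. For $W\ge d$ and $L\ge2$, the class $\mathcal F$ consists of the mixed networks $f:\mathbb R^d\to\mathbb R^d$ with at most $W$ neurons per hidden layer and

$$L_1+L_2\le L,\qquad L_2\le c_{\rm term}\log(eL),\qquad \|f\|_\infty\le M,\qquad \|J_f\|_{F,\infty}\le B_J.$$

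As in the original theorem, $c_{\rm term}$ is a sufficiently large constant depending only on $d,m$, where $m$ is the smoothness order below.

The empirical loss needs a Jacobian at every point. We use the convention of Anonymous (2026, Appendix C.1). Let $\widetilde J_f$ be the formal Jacobian, computed by the chain rule with $\sigma'(0)=0$, and set

$$J_f(x)=\widetilde J_f(x)\,\mathbf 1\{\|\widetilde J_f(x)\|_F\le B_J\}.\tag{1}$$

The estimator $\widehat s$ is any measurable minimizer of $\widehat{\mathcal L}_\phi$ over $\mathcal F$.

## 3 MAIN THEORETICAL RESULTS

**Assumption 1 (Density).** $p$ is positive and $C^1$ on $\mathbb R^d$.

**Assumption 2 (Score).** For an integer $m\ge2$ and some $H_0>0$, the weak derivatives satisfy $\|D^\alpha s^*\|_\infty\le H_0$ for all $|\alpha|\le m$.

**Assumption 3 (Generator).** $\phi$ is $C^2$ near $[-M,M]^d$. On that cube, $\lambda I_d\preceq\nabla^2\phi\preceq\Lambda I_d$ with $\lambda>0$, and $\nabla^2\phi$ is $L_\phi$-Lipschitz from the Euclidean norm to the operator norm.

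The envelopes are any fixed numbers $M>H_0$ and $B_J>dH_0$. Unless stated otherwise, constants in $\lesssim$ depend only on $d,m,H_0,M,B_J,\Lambda,L_\phi$.

**Theorem 1 (Mean-squared score error bound).** *Let Assumptions 1–3 hold. There is $c_{\rm cap}=c_{\rm cap}(d,m,H_0,M,B_J)$ such that, if $n\ge2$, $\varrho\ge1$, and*

$$\min\Big\{W,\ \frac{L}{\log(eL)}\Big\}\ge c_{\rm cap}\,\varrho^{d/4},\tag{2}$$

*then*

$$\frac\lambda2\,\mathbb E_{\mathcal D}\|\widehat s-s^*\|^2_{L^2(p)}\le\mathbb E_{\mathcal D}\mathcal E_\phi(\widehat s)\lesssim WL\sqrt{\frac{\log(eWL)}n}+\varrho^{2m}\Big(\frac{WL}{\log(eL)}\Big)^{-4m/d}+\mathbb P(\|X\|_\infty>\varrho).\tag{3}$$

*Remark 1.* Theorem 1 of Anonymous (2026) has $W/\log(eW)$ in place of $W$ in (2) and in the middle term of (3). Since $\log(eW)\ge1$, it follows from the theorem above, with the same dependence of the constants.

**Assumption 4 (Tails).** The moment generating function of $X$ is bounded near the origin.

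**Corollary 1 (Convergence rate).** *Let Assumptions 1–4 hold and take $W=L=\lceil n^{d/(4d+16m)}\rceil$. For all sufficiently large $n$,*

$$\frac\lambda2\,\mathbb E_{\mathcal D}\|\widehat s-s^*\|^2_{L^2(p)}\le\mathbb E_{\mathcal D}\mathcal E_\phi(\widehat s)\lesssim n^{-\frac{2m}{d+4m}}[\log(en)]^{2m+4m/d}.$$

*Here the constant and the threshold on $n$ may also depend on the neighborhood and bound in Assumption 4.*

*Remark 2.* This contains Corollaries 1 and 2 of Anonymous (2026), where the logarithm has exponent $2m+8m/d$.

## 4 CONCLUSION AND LIMITATIONS

The score bound follows from one integration by parts, one count of sign patterns, and one explicit spline. Beyond basic real analysis, the proof quotes only three classical inequalities, stated in Appendix A.

We do not claim that the rate or its logarithmic factors are optimal. As in the original theorem, the estimator is an exact empirical minimizer. The separate extension to unbounded scores under quadratic losses (Anonymous, 2026, Theorem 2) is not treated here.

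## A PROOF NOTATION AND APPENDIX ORGANIZATION

Appendix B relates excess risk to score error. Appendix C bounds the expectation of

$$Z=\sup_{f\in\mathcal F}|\widehat{\mathcal L}_\phi(f)-\mathcal L_\phi(f)|.$$

Appendix D builds the comparison network, and Appendix E combines the three.

**Classical inequalities.** Let $\varepsilon_1,\dots,\varepsilon_n$ be independent uniform signs, independent of the sample.

- **(F1) Sign patterns.** A list of $R\ge1$ polynomials of degree at most $\Delta\ge1$ in $P$ real variables takes at most $(8e\Delta R)^P$ sign vectors in $\{-,0,+\}^R$. For $R\ge P$ this weakens the bound $(8e\Delta R/P)^P$ (Warren, 1968; Goldberg & Jerrum, 1995). For $R<P$ the trivial bound $3^R$ suffices.
- **(F2) Symmetrization.** For a uniformly bounded class of functions $g$, we have $\mathbb E\sup_g|\frac1n\sum_ig(X_i)-\mathbb Eg(X)|\le2\,\mathbb E\sup_g|\frac1n\sum_i\varepsilon_ig(X_i)|$ (van der Vaart & Wellner, 1996, Lemma 2.3.1).
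- **(F3) Finite maximum.** For $N$ vectors $v\in[-c,c]^n$, we have $\mathbb E\max_v|\frac1n\sum_i\varepsilon_iv_i|\le c\sqrt{2\log(2N)/n}$ (Boucheron et al., 2013, Section 2.5).

**Activation patterns.** The *pattern* of a network at $x$ records which neurons have positive preactivation. Freezing a pattern replaces each activation by $0$, $z$, or $z^2$. All preactivations and outputs then become polynomials in $x$ and the parameter vector $\theta$, and $\widetilde J_f$ is the $x$-Jacobian of the frozen output. Each affine map adds at most one to the degree in $\theta$, and each ReQU layer at most doubles it. All these polynomials, including the Jacobian entries, thus have degree in $\theta$ at most

$$\Delta=(L+1)(eL)^{c_{\rm term}}.\tag{A.1}$$

For fixed $\theta$, the frozen preactivations form a finite family of polynomials in $x$. Off the zero sets of its nonzero members, the pattern is locally constant. Hence $\widetilde J_f$ is the classical Jacobian almost everywhere. Networks are locally Lipschitz, so (1) represents the weak Jacobian of each $f\in\mathcal F$.

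The loss is Borel in $(x,\theta)$, and by Fubini's theorem the envelope constraints define a Borel set of parameters. Suprema over $\mathcal F$ are therefore measurable for the completed sampling measure.

## B POPULATION CALCULUS

**Proposition B.1 (Excess risk and score error).** *Every $f\in\mathcal F$ satisfies*

$$\frac\lambda2\|f-s^*\|_{L^2(p)}^2\le\mathcal E_\phi(f)\le\frac\Lambda2\|f-s^*\|_{L^2(p)}^2.$$

*Proof.* Let $f\in\mathcal F\cup\{s^*\}$. The field $v=\nabla\phi\circ f$ is bounded and Lipschitz, with $\operatorname{div}v=\operatorname{Tr}(\nabla^2\phi(f)J_f)$ almost everywhere. The locally Lipschitz function $pv_j$ and its derivative $\partial_j(pv_j)=p\,(s_j^*v_j+\partial_jv_j)$ are both integrable. On almost every line in direction $j$, the function $pv_j$ therefore has limits at both ends, and these limits are zero. Thus $\int\partial_j(pv_j)=0$.

Summing over $j$ gives $\mathbb E\operatorname{div}v=-\mathbb E\langle v,s^*\rangle$, that is,

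$$\mathcal L_\phi(f)=\mathbb ED_\phi(s^*,f)-\mathbb E\phi(s^*).$$

Subtracting the case $f=s^*$ yields $\mathcal E_\phi(f)=\mathbb ED_\phi(s^*,f)$. Taylor's theorem and Assumption 3 finish the proof. □

## C THE STOCHASTIC BOUND

**Proposition C.1 (Uniform deviation at one scale).** $\displaystyle\ \mathbb E_{\mathcal D}Z\lesssim WL\sqrt{\log(enWL)/n}$.

*Proof.* We divide the networks into groups whose losses nearly agree on the sample, and apply (F3) to one network from each group.

*Step 1: Bound the loss and its increments.*

Write $\ell_\phi(f;x)+\phi(0)=G(f(x),J_f(x))$, where

$$G(u,A)=\big[\langle\nabla\phi(u),u\rangle-\phi(u)+\phi(0)\big]+\operatorname{Tr}(\nabla^2\phi(u)A).$$

Adding $\phi(0)$ to the loss does not change $Z$. The bracket has gradient $\nabla^2\phi(u)u$. By Assumption 3, $G$ is Lipschitz with constant $\lesssim1$ on $\{\|u\|_\infty\le M,\ \|A\|_F\le B_J\}$. Since $G(0,0)=0$, also $|G|\lesssim1$ there.

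*Step 2: Form and count the groups.*

Fix the sample and one of the at most $(L+1)^2$ choices of $(L_1,L_2)$. After padding with zero neurons, there are at most $(L+1)W(W+1)\le3W^2L$ parameters.

Partition the parameter space one layer at a time. Once the patterns of the earlier layers are fixed at all sample points, the next layer has $nW$ preactivations on the sample, each a polynomial in $\theta$ of degree at most $\Delta$. Refine the partition by their signs.

After the last hidden layer, all entries of $f(X_i)$ and $\widetilde J_f(X_i)$ are polynomials on each part. Put $B=\max\{M,B_J\}$. Refine once more by comparing each entry with each number $kB/n$, for integers $|k|\le n$, and each $\|\widetilde J_f(X_i)\|_F^2$ with $B_J^2$.

There are at most $L+1$ refinements. On each part, a refinement uses at most $R$ polynomials of degree at most $2\Delta$, where $R\lesssim n^2W$. By (F1) and (A.1), the total number $N$ of groups satisfies

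$$N\le(L+1)^2(16e\Delta R)^{3W^2L(L+1)},\qquad\text{so}\qquad\log(2N)\lesssim W^2L^2\log(enWL).$$

*Step 3: Pass to representatives.*

Two members of $\mathcal F$ in the same group have the same indicator in (1) at every $X_i$. Their outputs and Jacobians there differ entrywise by at most $B/n$, so their losses differ by $\lesssim1/n$. Choose one member of $\mathcal F$ from each group that contains one. Then (F3) gives

$$\mathbb E_\varepsilon\sup_{f\in\mathcal F}\Big|\frac1n\sum_i\varepsilon_iG(f(X_i),J_f(X_i))\Big|\lesssim\frac1n+WL\sqrt{\frac{\log(enWL)}n}.$$

This holds for every sample, and (F2) completes the proof. □

## D APPROXIMATION AND GLOBAL ADMISSIBILITY

In this appendix, $C$ and $O(\cdot)$ depend only on $d,m$. Fix integers $U\ge2$ and $V\ge1$.

### D.1 Reading a table from an orbit

A map has *size* $(w,\ell)$ if a ReLU network of width $O(w)$ and depth $O(\ell)$ computes it. Affine maps are absorbed into adjacent layers. Two neurons carry $z=\sigma(z)-\sigma(-z)$ through a layer or compute $|z|=\sigma(z)+\sigma(-z)$. A bounded number of compositions and parallel evaluations therefore preserves size. We use three elementary operations.

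*Summation.* Suppose each of at most $UV$ terms is computed by $O(1)$ neurons from a common list of $O(U)$ numbers. Their sum has size $(U,V)$: carry the list and a running total, and add $U$ terms at a time.

*Selection.* If $z_0,\dots,z_{R-1}\in[0,1]$ and $j\in\{0,\dots,R-1\}$, then

$$z_j=\sum_{l=0}^{R-1}\sigma(z_l-|j-l|).\tag{D.1}$$

*Folding.* Let $\tau(z)=\operatorname{dist}(z,2\mathbb Z)$. On $[0,1]$, the function $\tau(Uz)$ has $U$ linear pieces, so one layer of $U$ neurons computes it. Since $\tau$ is even and 2-periodic, $\tau(U\tau(z))=\tau(Uz)$ for all real $z$. Hence, for an integer $r\ge1$, the map

$$T:[0,1]\to[0,1],\qquad T(z)=\tau(U^rz),\tag{D.2}$$

has size $(U,r)$. It maps each interval $[lU^{-r},(l+1)U^{-r}]$, $l=0,\dots,U^r-1$, onto $[0,1]$.

**Lemma D.1 (Table lookup).** *Given $y_i\in[0,1]$ for the integers $0\le i<(UV)^2$, there is $\Phi:\mathbb R\to\mathbb R$ of size $(U,rV)$ with $|\Phi(i)-y_i|\le U^{-r}$ for all these $i$.*

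*Proof.* We store each run of $V$ entries in one orbit, select the starting point, and then select the iterate. Write

$$i=UVb+Va+j,\qquad 0\le b<UV,\quad0\le a<U,\quad0\le j<V.$$

*Step 1: Choose the starting points.*

By the last property of $T$, every point of $[0,1]$ has a preimage within $U^{-r}$ of any prescribed point of $[0,1]$. For each $(a,b)$, start at the last entry of the run and take successive preimages near the earlier entries. This gives $w_{ab}\in[0,1]$ whose iterates satisfy

$$|T^j(w_{ab})-y_{UVb+Va+j}|\le U^{-r},\qquad0\le j<V.$$

*Step 2: Compute the address.*

For positive integers $q,R$ and an integer $0\le z<qR$,

$$\lfloor z/q\rfloor=\sum_{l=1}^{R-1}\big[\sigma(z-lq+1)-\sigma(z-lq)\big].$$

By summation, $b=\lfloor i/(UV)\rfloor$, $a=\lfloor(i-UVb)/V\rfloor$, and $j=i-UVb-Va$ are computed from $i$ in size $(U,V)$.

*Step 3: Select twice.*

Compute the $U$ indicators $e_{a'}=\sigma(1-|a-a'|)$, $0\le a'<U$. By (D.1),

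$$w_{ab}=\sum_{b'=0}^{UV-1}\sigma\Big(\sum_{a'=0}^{U-1}w_{a'b'}e_{a'}-|b-b'|\Big),\qquad T^j(w_{ab})=\sum_{l=0}^{V-1}\sigma\big(T^l(w_{ab})-|j-l|\big).$$

In the first formula the $w_{a'b'}$ are network weights and each term uses three neurons, so the sum has size $(U,V)$. The second has size $(U,rV)$: apply $T$ repeatedly while carrying $j$ and a running total. Its value is $\Phi(i)$. □

### D.2 The comparison network

**Proposition D.1 (A spline with global bounds).** *There is $C_0=C_0(d,m)\ge1$ with the following property. Let Assumption 2 hold, let $\varrho\ge1$, and let $K$ be a positive integer with*

$$(K+1)^d\le(UV)^2,\qquad\delta:=2\varrho/K\le1.$$

*Then some mixed network $f$ of width at most $C_0U$ and depth at most $C_0V\log(eV)$, with at most $C_0$ ReQU layers, satisfies*

$$\sup_{x\in[-\varrho,\varrho]^d}\|f(x)-s^*(x)\|_\infty\le C_0H_0\delta^m,\qquad\max\Big\{\|f\|_\infty,\ \max_j\|\partial_jf\|_\infty\Big\}\le H_0(1+C_0\delta).\tag{D.3}$$

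*Proof.* We look up Taylor coefficients, glue the Taylor polynomials with hat functions, and realize the result exactly. The $d$ outputs run in parallel, so fix a coordinate $i$ and put $g(t)=s_i^*(\delta t-\varrho\mathbf 1)$. Then $\|D^\alpha g\|_\infty\le H_0\delta^{|\alpha|}$ for $|\alpha|\le m$. In particular, $g$ is $C^{m-1}$ and its derivatives of order $m-1$ are $CH_0\delta^m$-Lipschitz.

*Step 1: Store the Taylor coefficients.*

Take $r=2m(1+\lceil\log_2V\rceil)$, so that

$$U^r\ge(UV)^{2m}\ge(K+1)^m\ge\delta^{-m}.\tag{D.4}$$

The linear map $k\mapsto\sum_jk_j(K+1)^{j-1}$ numbers the grid $\{0,\dots,K\}^d$ by distinct integers below $(UV)^2$. The coefficients $D^\alpha g(k)/\alpha!$ lie in $[-H_0,H_0]$. After rescaling this interval to $[0,1]$, Lemma D.1 gives, for each $|\alpha|<m$, a map $c_\alpha:\mathbb R^d\to\mathbb R$ of size $(U,rV)$ with

$$|c_\alpha(k)-D^\alpha g(k)/\alpha!|\le2H_0\delta^m\qquad\text{at every grid point }k.$$

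Put $\pi_k(t)=\sum_{|\alpha|<m}c_\alpha(k)(t-k)^\alpha$. Taylor's theorem, applied to $g$ and $\partial_jg$, yields

$$|\pi_k-g|+|\partial_j(\pi_k-g)|\le CH_0\delta^m\qquad\text{when }\|t-k\|_\infty\le1.\tag{D.5}$$

*Step 2: Glue and clip.*

The hat functions $h_k(t)=\prod_j\sigma(1-|t_j-k_j|)$ of the grid points sum to one on $[0,K]^d$. Define there the continuous spline $q=\sum_kh_k\pi_k$.

On each closed unit cell, only the $2^d$ vertices contribute, and their hats are polynomials with $|h_k|,|\partial_jh_k|\le1$. Apply the product rule and (D.5) to $q-g=\sum_kh_k(\pi_k-g)$. With derivatives taken within the cell, this gives

$$|q-g|+|\partial_j(q-g)|\le CH_0\delta^m$$

at every point of the cell. Since $m\ge2$, it follows that $|q|\le H_0(1+C\delta)$ and that $q$ is $\delta H_0(1+C\delta)$-Lipschitz in each coordinate on $[0,K]^d$.

Now set

$$f_i(x)=q(t(x)),\qquad t_j(x)=\frac{\sigma(x_j+\varrho)-\sigma(x_j-\varrho)}\delta\in[0,K].$$

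Each $t_j$ is a $\delta^{-1}$-Lipschitz function of $x_j$ alone, and $g(t(x))=s_i^*(x)$ on $[-\varrho,\varrho]^d$. This proves (D.3).

*Step 3: Realize the spline exactly.*

Let $\omega(z)=\operatorname{dist}(z,4\mathbb Z)$. For $\nu\in\{0,1,2,3\}$ and $z\in[0,K]$, put

$$\eta_\nu(z)=\sigma\big(1-\omega(z-\nu)\big),\qquad\kappa_\nu(z)=z+1-\omega(z-\nu+1).$$

The arguments of $\omega$ lie in $[-3,K+1]$. There $\omega(z)=2T\big((z+4)/(2U^r)\big)$, because $2U^r\ge K+5$ by (D.4). Thus $\eta_\nu$ and $\kappa_\nu$ have size $(U,r)$.

We have $\eta_\nu(z)>0$ exactly when $|z-k|<1$ for an integer $k\equiv\nu\pmod4$. This $k$ is unique and lies in $\{0,\dots,K\}$. In that case $\eta_\nu(z)=1-|z-k|$. Moreover $z-k+1\in(0,2)$, so $\omega(z-\nu+1)=z-k+1$ and $\kappa_\nu(z)=k$.

Grouping the grid points by their residues modulo 4 therefore gives

$$q(t)=\sum_{\nu\in\{0,1,2,3\}^d}\Big(\prod_{j=1}^d\eta_{\nu_j}(t_j)\Big)\sum_{|\alpha|<m}c_\alpha(\kappa_\nu(t))\,(t-\kappa_\nu(t))^\alpha,\tag{D.6}$$

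where $\kappa_\nu(t)=(\kappa_{\nu_j}(t_j))_{j\le d}$. This identity holds on all of $[0,K]^d$: whenever $\kappa_\nu(t)$ is not a grid point, the product in front vanishes.

The right side of (D.6) is a polynomial, depending only on $d,m$, in the $O(1)$ quantities $t_j$, $\eta_{\nu_j}(t_j)$, $\kappa_{\nu_j}(t_j)$, and $c_\alpha(\kappa_\nu(t))$. A ReLU block of size $(U,rV)$ computes all of them from $x$. A ReQU block of constant width and depth then evaluates the polynomial, using

$$z^2=\sigma(z)^2+\sigma(-z)^2,\qquad4yz=(y+z)^2-(y-z)^2.$$

The case $y=1$ carries a value through a ReQU layer. Since $r=O(\log(eV))$, the size bounds follow. □

## E PROOFS OF THE MAIN THEOREM AND COROLLARY

### E.1 Proof of Theorem 1

*Proof.* We place the comparison network in $\mathcal F$, compare it with $\widehat s$, and absorb the extra logarithm. Take $c_{\rm term}\ge C_0$.

*Step 1: Fit the network into the class.*

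Choose

$$U=\Big\lfloor\frac W{C_0}\Big\rfloor,\qquad V=\Big\lfloor\frac L{C_0\log(eL)}\Big\rfloor,\qquad K=\lfloor(UV)^{2/d}\rfloor-1.$$

For large $c_{\rm cap}$, condition (2) gives $U,V\ge2$, $UV\ge WL/(4C_0^2\log(eL))$, and $K\ge(UV)^{2/d}/2$. Using (2) again,

$$\delta=\frac{2\varrho}K\le4(2C_0)^{4/d}\varrho\Big(\frac{WL}{\log(eL)}\Big)^{-2/d}\le4\Big(\frac{2C_0}{c_{\rm cap}}\Big)^{4/d}.\tag{E.1}$$

Because $M>H_0$ and $B_J>dH_0$, we can fix $c_{\rm cap}$ so that $\delta\le1$ and $H_0(1+C_0\delta)\le\min\{M,B_J/d\}$. The network $f$ of Proposition D.1 then satisfies both envelopes. Its width is at most $W$, and its depth is at most $L$ since $V\le L$. Hence $f\in\mathcal F$.

*Step 2: Compare the risks.*

Since $\widehat{\mathcal L}_\phi(\widehat s)\le\widehat{\mathcal L}_\phi(f)$, we have $\mathcal E_\phi(\widehat s)\le2Z+\mathcal E_\phi(f)$. The error $f-s^*$ is bounded coordinatewise by (D.3) on the cube and by $M+H_0$ outside it. Propositions B.1 and C.1, together with (E.1), give

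$$\mathbb E_{\mathcal D}\mathcal E_\phi(\widehat s)\lesssim WL\sqrt{\frac{\log(enWL)}n}+\varrho^{2m}\Big(\frac{WL}{\log(eL)}\Big)^{-4m/d}+\mathbb P(\|X\|_\infty>\varrho).\tag{E.2}$$

*Step 3: Remove $n$ from the logarithm.*

Put $S=WL$ and $\gamma=4m/d$. The inequality $\log x\le x$ at $x=nS^{-2-2\gamma}$ reads $\log n\le(2+2\gamma)\log S+nS^{-2-2\gamma}$. Therefore

$$S\sqrt{\frac{\log(enS)}n}\le\sqrt{3+2\gamma}\;S\sqrt{\frac{\log(eS)}n}+S^{-\gamma}.$$

Since $\varrho\ge1$, the term $S^{-\gamma}$ is at most the middle term of (E.2). This proves the upper bound in (3). The first inequality in (3) is Proposition B.1. □

### E.2 Proof of Corollary 1

*Proof.* By Assumption 4, Markov's inequality, and a union bound over the $2d$ signed coordinates, $\mathbb P(\|X\|_\infty>\varrho)\lesssim e^{-a\varrho}$ for some $a>0$. Take $\varrho=\max\{1,a^{-1}\log(en)\}$. Then (2) holds for large $n$, because $W=L$ grows like a power of $n$.

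Since $WL\asymp n^{d/(2d+8m)}$, the three terms in (3) are at most constant multiples of

$$n^{-\frac{2m}{d+4m}}[\log(en)]^{1/2},\qquad n^{-\frac{2m}{d+4m}}[\log(en)]^{2m+4m/d},\qquad n^{-1}.$$

The second dominates the other two. □
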